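# A Cauchy–Schwarz proof of the rate theorem for the PX-EM algorithm

Claude

*Autonomous unpublished manuscript*

## Summary

Liu, Rubin & Wu (1998) showed that the parameter-expanded EM algorithm, PX-EM, has a global speed of convergence no smaller than that of its parent EM algorithm. The result concerns a smooth model at an interior maximum of the likelihood, with nonsingular complete-data information. We give a simpler proof under the same conditions. Each eigenvector of the PX-EM speed matrix determines two vectors in the expanded parameter space, the current error and the step taken to correct it. The Cauchy–Schwarz inequality for this pair gives the theorem. No reparameterisation, partitioned inverse or eigenvalue comparison theorem is needed, and the case of equality shows when expansion leaves the global speed unchanged.

*Some key words:* Cauchy–Schwarz inequality; EM algorithm; Fraction of observed information; Parameter expansion; Rate of convergence.

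## 1. Introduction

The PX-EM algorithm (Liu, Rubin & Wu, 1998) modifies the EM algorithm (Dempster, Laird & Rubin, 1977) by letting the M step fit an auxiliary parameter that the observed data cannot identify. Its main theoretical support is Theorem 2 of Liu et al. (1998). Under the usual regularity conditions at the maximum likelihood estimate, the modification cannot reduce the global speed, which measures asymptotic convergence in the slowest direction.

The original proof has four stages:

1. The expanded model is reparameterised so that the original parameter forms one block of coordinates.
2. The rate formula of Dempster et al. (1977) is extended to this model, and the relevant block of the rate matrix is extracted.
3. The complete-data information is inverted in partitioned form, giving an ordering of two variance matrices.
4. This ordering is transferred to the smallest eigenvalues of two nonsymmetric matrix products.

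The last stage, which is asserted there without proof, is the kind of comparison used by Meng & van Dyk (1997) for efficient augmentation. The reviews by Lewandowski, Liu & Vander Wiel (2010) and van Dyk & Meng (2010) refer back to this work, and we know of no simpler published argument. Related comparisons are available for data augmentation samplers (Hobert & Marchev, 2008; Khare & Hobert, 2011) and for a parameter-expanded ECME algorithm in logistic regression (Henderson & Ouyang, 2023).

Our proof never computes the speed matrix of PX-EM. We differentiate the equation defining the M step, read off three inner products, and apply the Cauchy–Schwarz inequality. The ingredients are classical. The differentiation is that of Dempster et al. (1977), the description of the speed of EM by a ratio of quadratic forms is standard, e.g. Lange (1995), and the Cauchy–Schwarz inequality is used much as in the information inequality (Rao, 1945). Our contribution is to apply it at an eigenvector of PX-EM, which removes stages 1, 3 and 4 together with the block calculation in stage 2. Every fact about EM that we need is derived below.

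Section 2 shows the idea in a scalar example. Section 3 gives the general theory, with the proof of the rate theorem in § 3·3. Section 4 treats a scale parameter of the multivariate $t$ distribution, and § 5 comments on the conditions.

## 2. Example: A normal mean

Liu et al. (1998, § 3·4) consider the expanded model

$$Y_{\rm obs}\mid Y_{\rm mis}\sim N(Y_{\rm mis}+\alpha,1),\qquad Y_{\rm mis}\sim N(\theta_*,\sigma^2),$$

with $\sigma^2$ known. The original model has $\alpha=0$. The observed data identify $\theta=\theta_*+\alpha$, whose estimate is $Y_{\rm obs}$, with observed information $i_{\rm obs}=1/(1+\sigma^2)$.

Start at $\theta=Y_{\rm obs}+1$, so that the error in the $(\theta_*,\alpha)$ plane is $e=(1,0)$. One iteration of EM removes the fraction $s=\sigma^2/(1+\sigma^2)$ of this error. The M step of PX-EM instead subtracts the vector $w=(\sigma^2,1)/(1+\sigma^2)$, and so removes the fraction $s_{\rm X}=1$ of the error in $\theta$. In the inner product defined by the complete-data information, ${\rm diag}(\sigma^{-2},1)$, we find

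$$\langle e,e\rangle=i_{\rm obs}/s,\qquad \langle e,w\rangle=i_{\rm obs},\qquad \langle w,w\rangle=s_{\rm X}\,i_{\rm obs}.$$

Thus $s_{\rm X}\geqslant s$ is exactly the inequality $\langle e,w\rangle^2\leqslant\langle e,e\rangle\langle w,w\rangle$. The general proof uses the same three inner products.

## 3. Basic theory

### 3·1. *Notation and background*

Let $L(\theta)=\log p(Y_{\rm obs}\mid\theta)$, and let $p(y_{\rm com}\mid\theta)$ be the complete-data model. An expansion consists of a model $p_{\rm X}(y_{\rm com}\mid\Theta)$ with $\Theta=(\theta_*,\alpha)$, a null value $\alpha_0$ and a reduction function $R$, such that

$$p_{\rm X}(y_{\rm obs}\mid\Theta)=p\{y_{\rm obs}\mid R(\Theta)\},\qquad p_{\rm X}(y_{\rm com}\mid\theta,\alpha_0)=p(y_{\rm com}\mid\theta),\qquad R(\theta,\alpha_0)=\theta. \tag{1}$$

The third requirement follows from the other two when $\theta$ is identifiable. It is implicit in Liu et al. (1998) and explicit in Lewandowski et al. (2010).

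From the current value $\theta$, PX-EM forms

$$Q_{\rm X}(\Theta\mid\theta)=E\{\log p_{\rm X}(Y_{\rm com}\mid\Theta)\mid Y_{\rm obs},\theta\},$$

finds a maximiser $\Theta=T(\theta)$, and moves to $M_{\rm X}(\theta)=R\{T(\theta)\}$. We assume throughout that these steps are well defined and that $Q_{\rm X}(\theta,\alpha_0\mid\theta)$ is finite. The parent EM holds $\alpha$ at $\alpha_0$ in the maximisation, and we write $M$ for its map. It is therefore PX-EM for the trivial expansion, in which $\alpha$ is absent and $R$ is the identity.

Rates are compared at the maximum likelihood estimate $\hat\theta$, or more generally at a local maximum. Put $\hat\Theta=(\hat\theta,\alpha_0)$. Let $i_{\rm obs}$ be minus the Hessian of $L$ at $\hat\theta$, and let $I_{\rm com}$ be minus the Hessian of $Q_{\rm X}(\cdot\mid\hat\theta)$ at $\hat\Theta$. By (1), the $\theta_*$ block of $I_{\rm com}$ is $i_{\rm com}$, the complete-data information of the parent EM.

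Liu et al. (1998) assume convergence of PX-EM to $\hat\Theta$ and the existence of the derivatives and inverses in their calculation. We spell out what is needed.

*Condition* 1. The points $\hat\theta$ and $\hat\Theta$ are interior, $\hat\theta$ is a local maximiser of $L$, $T(\hat\theta)=\hat\Theta$ and $M(\hat\theta)=\hat\theta$.

*Condition* 2. Near these points $L$ and $Q_{\rm X}$ are twice differentiable and $R$ is continuously differentiable. The maps $T$ and $M$ are differentiable at $\hat\theta$.

*Condition* 3. The matrix $I_{\rm com}$ is nonsingular.

Convergence to $\hat\Theta$ gives $T(\hat\theta)=\hat\Theta$ by continuity. Then $\hat\theta$ also solves the M step of EM, as the definition of its rate presupposes. Since $\hat\theta$ and $\hat\Theta$ are maximisers, $i_{\rm obs}$ is positive semidefinite, while $I_{\rm com}$ and its block $i_{\rm com}$ are positive definite. We allow $i_{\rm obs}$ to be singular.

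Write $DM$, $DM_{\rm X}$ and $DT$ for Jacobian matrices at $\hat\theta$, and $DR$ for the Jacobian matrix of $R$ at $\hat\Theta$. The speed matrices are

$$S=I-DM,\qquad S_{\rm X}=I-DM_{\rm X}.$$

Their eigenvalues will be shown to be real. The smallest, $s$ and $s_{\rm X}$, are the global speeds, and $1-s$ and $1-s_{\rm X}$ are the global rates of convergence.

### 3·2. *Monotone convergence*

By Jensen's inequality and (1),

$$Q_{\rm X}(\Theta\mid\theta)-Q_{\rm X}(\theta,\alpha_0\mid\theta)\leqslant\log E\left\{\frac{p_{\rm X}(Y_{\rm com}\mid\Theta)}{p(Y_{\rm com}\mid\theta)}\,\Big|\,Y_{\rm obs},\theta\right\}\leqslant L\{R(\Theta)\}-L(\theta). \tag{2}$$

The left-hand side is nonnegative at $\Theta=T(\theta)$. This standard argument gives the first theorem of Liu et al. (1998), without Conditions 1–3.

**Theorem 1.** *No iteration of* PX-EM *decreases $L$. If $L$ is bounded above, its values along the iterates converge.*

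### 3·3. *Rate of convergence*

Let $g(\Theta\mid\theta)$ be the gradient of $Q_{\rm X}$ in $\Theta$, and take $\theta$ near $\hat\theta$. Equality holds in (2) at $\Theta=(\theta,\alpha_0)$, so its two outer expressions have the same gradient there. Also $g\{T(\theta)\mid\theta\}=0$, because $T(\theta)$ is an interior maximiser. Hence

$$g(\theta,\alpha_0\mid\theta)-g\{T(\theta)\mid\theta\}=DR(\theta,\alpha_0)'\,\nabla L(\theta). \tag{3}$$

For a direction $u$, define the error and the step by

$$e=(u,0),\qquad w=e-DT\,u,$$

and differentiate (3) at $\hat\theta$ along $u$. On the left, the derivatives in the conditioning argument cancel. On the right, $\nabla L(\hat\theta)=0$. We obtain the first of the identities

$$I_{\rm com}w=DR'\,i_{\rm obs}u,\qquad DR\,e=u,\qquad DR\,w=S_{\rm X}u. \tag{4}$$

The other two follow from the chain rule applied to $R(\theta,\alpha_0)=\theta$ and $R\circ T=M_{\rm X}$. By linearity, (4) also holds for complex $u$.

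Now let $S_{\rm X}u=\lambda u$ with $u\neq0$. Put $\langle x,y\rangle=x^{H}I_{\rm com}y$ and $q=u^{H}i_{\rm obs}u\geqslant0$, where $H$ denotes conjugate transposition. By (4),

$$\langle e,e\rangle=u^{H}i_{\rm com}u,\qquad\langle e,w\rangle=q,\qquad\langle w,w\rangle=\bar\lambda q. \tag{5}$$

If $q>0$, then $\lambda$ is real, and the Cauchy–Schwarz inequality reads $q^2\leqslant\lambda q\,u^{H}i_{\rm com}u$. If $q=0$, then $w=0$, so $\lambda u=DR\,w=0$ and $\lambda=0$. In both cases

$$\lambda\ \geqslant\ \frac{u^{H}i_{\rm obs}u}{u^{H}i_{\rm com}u}\ \geqslant\ f,\qquad\text{where}\quad f=\min_{v\neq0}\frac{v^{H}i_{\rm obs}v}{v^{H}i_{\rm com}v}. \tag{6}$$

It remains to recognise $f$ as $s$. For the trivial expansion, (6) says that all eigenvalues of $S$ are real and at least $f$, and (4) says that $i_{\rm com}S=i_{\rm obs}$. The minimum in (6) is attained at some unit vector $v$, where stationarity gives $i_{\rm obs}v=f\,i_{\rm com}v$, that is $Sv=fv$. Hence $f=s$, and we have proved the rate theorem of Liu et al. (1998).

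**Theorem 2.** *Under Conditions 1–3, the eigenvalues of $S$ and $S_{\rm X}$ are real, and $s_{\rm X}\geqslant s$.*

Two remarks, neither needed for the proof, connect this statement with other formulations. First, the argument applies in any coordinates satisfying (1) and Conditions 1–3. These include the coordinates $(\theta,\alpha)$ of Liu et al. (1998), in which $DR=(I,0)$. Solving (4) then recovers their expression $S_{\rm X}=V_{\theta\theta}i_{\rm obs}$, where $V_{\theta\theta}$ is the leading block of $I_{\rm com}^{-1}$. Our $s_{\rm X}$ is therefore the same as theirs.

Secondly, a second-order expansion of (2) about $\hat\Theta$, with $\theta=\hat\theta$, gives

$$I_{\rm com}\geqslant DR'\,i_{\rm obs}\,DR \tag{7}$$

in the semidefinite order. Evaluating both forms at $w$ gives $\lambda q\geqslant\lambda^2q$. Since $\lambda=0$ when $q=0$, every eigenvalue lies in $[0,1]$. The global rates are thus also the spectral radii of $DM$ and $DM_{\rm X}$.

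### 3·4. *The gain in speed as an angle*

When $q>0$ and $u$ is real, let $\gamma$ be the angle between $e$ and $w$ in the inner product above. Then (5) gives the exact formula

$$\lambda=\frac{u'i_{\rm obs}u}{u'i_{\rm com}u}\,\sec^2\gamma. \tag{8}$$

The first factor is the fraction of observed information in direction $u$ under the original model. The second is the gain from stepping at an angle to the error. For scalar $\theta$ with $i_{\rm obs}>0$, it follows that $s_{\rm X}=s\sec^2\gamma$.

The case of equality in Theorem 2 is as easily found. If $s_{\rm X}=s$, take a real eigenvector $u$ of $S_{\rm X}$ for this eigenvalue. By (5) and (6),

$$\langle w-se,w-se\rangle=s(s\,u'i_{\rm com}u-q)\leqslant0.$$

Thus $w=se$, and (4) becomes

$$s\,I_{\rm com}e=DR'\,i_{\rm obs}u. \tag{9}$$

Conversely, if (9) holds for some $u\neq0$, then (4) gives $w=se$ and $S_{\rm X}u=su$, so that $s_{\rm X}=s$ by Theorem 2.

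**Corollary.** *Under Conditions 1–3, $s_{\rm X}=s$ if and only if (9) holds for some real $u\neq0$, with $e=(u,0)$.*

Suppose that $s>0$ and $DR=(I,0)$, and let $i_{\alpha\theta}$ be the lower left block of $I_{\rm com}$. Then (9) says that $Su=su$ and $i_{\alpha\theta}u=0$. Expansion therefore increases the global speed unless some slowest direction of EM is orthogonal, in the complete-data information, to the auxiliary parameter.

## 4. A further example: The scale of a multivariate $t$ distribution

Let $Y_1,\ldots,Y_N$ be independent $p$-dimensional $t$ variables with centre zero, scatter matrix $\exp(\theta)I$ and known degrees of freedom $\nu$. Suppose that $\hat\theta$ is finite and $i_{\rm obs}>0$. On the logarithmic scale, the expansion of Liu et al. (1998, § 2) is

$$Y_i\mid\tau_i\sim N_p\{0,\exp(\theta_*)I/\tau_i\},\qquad\tau_i\sim\exp(\alpha)\chi^2_\nu/\nu,$$

with $\alpha_0=0$ and $R(\Theta)=\theta_*-\alpha$. Up to a term free of $\Theta$,

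$$-2Q_{\rm X}=Np\,\theta_*+\exp(-\theta_*)\sum_i\hat\tau_i\|Y_i\|^2+N\nu\alpha+\nu\exp(-\alpha)\sum_i\hat\tau_i,$$

where $\hat\tau_i=(\nu+p)/(\nu+d_i)$ and $d_i=\exp(-\theta)\|Y_i\|^2$.

At $\hat\theta$ the likelihood equation is $\sum\hat\tau_id_i=Np$, which implies $\sum\hat\tau_i=N$. Hence $T(\hat\theta)=\hat\Theta$ and $I_{\rm com}=\tfrac12N\,{\rm diag}(p,\nu)$. Take $u=1$. By (4), $w$ is proportional to $(1/p,-1/\nu)$, and (8) gives

$$s_{\rm X}=(1+p/\nu)\,s.$$

The ratio of the speeds does not depend on the data, and is large when the dimension is high or the tails are heavy.

## 5. Discussion

The assumption that $\hat\theta$ is a maximum enters through the sign of $q$. For scalar $\theta$ at a stationary point with $i_{\rm obs}<0$, division by $q$ reverses the first inequality in (6). The last stage of the original proof relies on the same sign.

Condition 3 matters less. If $i_{\rm obs}$ is positive definite, Theorem 2 holds under Conditions 1 and 2 alone. Indeed, (7) then shows that $I_{\rm com}$ is positive semidefinite and that $i_{\rm com}\geqslant i_{\rm obs}>0$. The case $q=0$ cannot occur, and the Cauchy–Schwarz inequality remains valid for a semidefinite form. The proof thus also covers expansions with redundant auxiliary parameters, provided that the M step selects its maximiser differentiably. For such expansions the partitioned inverse in the original argument does not exist.

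## References

Dempster, A. P., Laird, N. M. & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with Discussion). *J. R. Statist. Soc.* B **39**, 1–38.

Henderson, N. C. & Ouyang, Z. (2023). Parameter-expanded ECME algorithms for logistic and penalized logistic regression. arXiv:2304.03904.

Hobert, J. P. & Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* **36**, 532–54.

Khare, K. & Hobert, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. *Ann. Statist.* **39**, 2585–606.

Lange, K. (1995). A gradient algorithm locally equivalent to the EM algorithm. *J. R. Statist. Soc.* B **57**, 425–37.

Lewandowski, A., Liu, C. & Vander Wiel, S. (2010). Parameter expansion and efficient inference. *Statist. Sci.* **25**, 533–44.

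Liu, C., Rubin, D. B. & Wu, Y. N. (1998). Parameter expansion to accelerate EM: The PX-EM algorithm. *Biometrika* **85**, 755–70.

Meng, X. L. & van Dyk, D. A. (1997). The EM algorithm — an old folk song sung to a fast new tune (with Discussion). *J. R. Statist. Soc.* B **59**, 511–67.

Rao, C. R. (1945). Information and the accuracy attainable in the estimation of statistical parameters. *Bull. Calcutta Math. Soc.* **37**, 81–91.

van Dyk, D. A. & Meng, X. L. (2010). Cross-fertilizing strategies for better EM mountain climbing and DA field exploration: A graphical guide book. *Statist. Sci.* **25**, 429–49.
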